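# The Price of Bayes Adaptation in Continuous Monte Carlo Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline model-based reinforcement learning can be cast as planning in a Bayes Adaptive Markov Decision Process over $K$ learned world models. For continuous states and actions, Chen et al. (2024) bound the root error of their planner by $C_0E^{-\gamma_0}+\gamma^{d_{\max}}\epsilon_V$. The exponent $\gamma_0$ decays with the search depth $d_{\max}$, and the term inherited from the critic does not decrease with the budget $E$. We remove both limitations for ensembles whose transition laws overlap, such as Gaussian ensembles with bounded drift and clipped variances. Up to logarithmic factors, a new planner attains the error
$$\min\big\{\epsilon_V,\ E^{-1/(p+2+(K-1)/2)}\big\},$$
where $p$ is the regularity exponent of the policy that proposes actions. We prove a matching lower bound for all planners, and show that without overlap no uniform polynomial rate is possible. We also determine the price of adapting the belief. If the proposal policies at all beliefs are at most $\Lambda$ times a common policy, the cost of accuracy $\epsilon$ is that of a single model multiplied by $\min\{\Lambda,\epsilon^{-(K-1)/2}\}$, up to logarithmic factors.

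## 1 Introduction

A static dataset rarely identifies its environment, so offline methods fit an ensemble of world models. Chen et al. (2024) maintain a posterior over the members, penalize uncertain rewards, and plan in the resulting Pessimistic Bayes Adaptive MDP (P-BAMDP). Their planner, Continuous BAMCP, is a tree search with double progressive widening. Their main theorem states that after $E$ simulations, with high probability,
$$|\hat V(z_0)-V^*(z_0)|\le C_0E^{-\gamma_0}+\gamma^{d_{\max}}\epsilon_V. \tag{1}$$
The recursions in their proof give $\gamma_0=1/(10d_{\max})$.

The two terms conflict, since reducing the second requires a depth that spoils the first. Even if $C_0$ did not grow with the depth, the best choice of $d_{\max}$ would give only $\exp(-\Theta(\sqrt{\log E}))$ for a fixed $\epsilon_V>0$.

A tree solves a separate problem at every history. We instead share work between histories, using the likelihoods that the belief update already requires. The obstacle is the belief itself. It is a deterministic function of the observations, so the laws of the next information state are typically mutually singular even when the physical transitions overlap. We handle the physical state by sampling and the belief by convexity.

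Our contributions are:

1. A planner that replaces (1) by a polynomial rate with **no bias term and an exponent independent of depth, discount factor and state dimension** (Theorem 4.7).
2. Lower bounds showing that this exponent is optimal, that the critic cannot improve it, and that an overlap condition is needed (Theorem 5.1).
3. The cost of Bayes adaptation, up to logarithmic factors, at every degree of dependence of the proposal policy on the belief (Theorems 4.6 and 5.1).

## 2 Background

**The P-BAMDP.** The spaces $\mathcal S$ and $\mathcal A$ are standard Borel, and $\gamma\in(0,1)$. Member $i\in[K]$ has a transition density $\mathcal P^i(s'|s,a)$ with respect to a fixed $\sigma$-finite measure, and a reward law $\mathcal R^i(\cdot|s,a)$. A hidden member is drawn from the belief $b$. At each step it generates $r$ and $s'$ independently, and the agent updates $b$ by Bayes' rule. The information state is $z=(s,b)$, and the root is $z_0=(s_0,b_0)$. Throughout, $q=K-1$.

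The agent earns $r-u(s,a)$, where $u$ is the pessimistic penalty. The mean penalized rewards $g_i(s,a)$ are bounded, and we rescale them to lie in $[0,1-\gamma]$. A history-dependent policy $\varpi$ then has a vector $\alpha^\varpi(s)\in[0,1]^K$ of returns under the $K$ members. For $x\in\mathbb R_+^K$, put
$$V^*(s,x)=\sup_\varpi\langle x,\alpha^\varpi(s)\rangle. \tag{2}$$
On beliefs, this is the optimal value of the P-BAMDP. In $x$, it is convex, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_1$.

Let $\bar{\mathcal R}=\frac1K\sum_i\mathcal R^i$ and $\phi_i=d\mathcal R^i/d\bar{\mathcal R}\le K$. With $\odot$ the coordinatewise product, the Bellman equation is $V^*(s,b)=\sup_aQ^*(s,b,a)$, where
$$Q^*(s,b,a)=\langle b,g(s,a)\rangle+\gamma\iint V^*\big(s',\,b\odot\mathcal P(s'|s,a)\odot\phi(r|s,a)\big)\,\bar{\mathcal R}(dr|s,a)\,ds'. \tag{3}$$

The bound (1) rests on two assumptions, which we take at every pair $z=(s,b)$.

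**Assumption 2.1 (Policy regularity).** There are known $\theta>0$ and $p>1$ such that, for all $z$ and $\Delta>0$, an action $a\sim\pi(\cdot|z)$ satisfies $Q^*(z,a)\ge V^*(z)-\Delta$ with probability at least $\min\{1,\theta\Delta^p\}$.

**Assumption 2.2 (Critic error).** The learned critic $V$ takes values in $[0,1]$, and $|V(z)-V^*(z)|\le\epsilon_V$ for all $z$.

**Cost.** A *call* is one of the following operations, at arguments of the planner's choice:

- sampling a proposal policy;
- sampling $(r,s')$ from a member;
- evaluating the $K$ likelihoods of a transition $(s,a,r,s')$;
- evaluating $g(s,a)$ or the critic.

One simulation of Continuous BAMCP makes $O(d_{\max})$ calls. It makes them only along simulated trajectories, whereas we use the fact that learned models can be evaluated at any input.

## 3 Related Works

**Tree search.** The closest result is (1), which combines BAMCP (Guez et al., 2013) with the analysis of Auger et al. (2013). Sparse sampling (Kearns et al., 2002) has a cost independent of the state space but superpolynomial in $1/\epsilon$. Under other hypotheses, finite-sample guarantees for depth-limited search exist for continuous MDPs (Mao et al., 2020; Dam, 2026) and POMDPs (Lim et al., 2023; Kong & Indelman, 2026).

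**Random grids and multilevel estimation.** Sharing sampled states through likelihood ratios is the idea of Rust (1997). Belomestny et al. (2025) extend it to general finite-horizon MDPs, at cost $\epsilon^{-4}$ on compact spaces, not counting the maximization over actions. Our telescoping estimator follows multilevel Monte Carlo (Giles, 2008) as applied to Bellman equations by Beck et al. (2025), who treat finitely many actions. Belomestny (2026) obtains $\epsilon^{-2+o(1)}$ simulator calls for a class of finite-action MDPs whose transitions are continuous in total variation. Neither bounded densities nor continuity in total variation passes from physical states to information states. Theorem 5.1 shows that the belief does change the exponent.

**Belief-space planning.** Convexity in the belief goes back to Smallwood & Sondik (1973). Discretization solves finite POMDPs of rank $r$ in time $\epsilon^{-O(r)}$ (Even-Dar et al., 2005). The half-dimension exponent for approximating convex sets is due to Dudley (1974) and Bronshtein & Ivanov (1975). We need a version that uses only inexact values and does not amplify their error. Our hard instances use the fact that a Kullback–Leibler cost of an experiment is linear in the prior, as in the log-likelihood-ratio costs of Pomatto et al. (2023).

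## 4 Methodology

Section 4.1 states the overlap condition. Section 4.2 explains how to store a value function over all beliefs. Section 4.3 combines the two into a planner.

### 4.1 The Role of Overlap

For $\epsilon\in(0,\frac12]$, set
$$\rho=\frac{1+\gamma}2,\qquad L=\Big\lceil\frac{\log(1/\epsilon)}{\log(1/\rho)}\Big\rceil,\qquad \xi=\frac{(1-\gamma)\epsilon}{12}.$$

**Definition 4.1 (Cover).** An *$\epsilon$-cover with constant $\kappa\ge1$* consists of a probability density $\nu$ and measurable sets $s_0\in S_L\subseteq\dots\subseteq S_0$ such that
$$\int_{S_{\ell-1}}\min\{\mathcal P^i(s'|s,a),\kappa\nu(s')\}\,ds'\ge1-\xi\qquad\text{for all }1\le\ell\le L,\ s\in S_\ell,\ a,\ i. \tag{4}$$
A planner given the cover can sample and evaluate $\nu$ and test membership in the sets.

**Assumption 4.2 (Overlap).** For some $c_0$ and every $\epsilon\in(0,\frac12]$, the planner is given an $\epsilon$-cover with $\kappa\le c_0\log^{c_0}(e/\epsilon)$.

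No continuity in $s$ or $a$ is required, and the reward laws are unrestricted. Bounded densities on a bounded subset of Euclidean space give a constant $\kappa$. Gaussian ensembles are covered as follows.

**Proposition 4.3.** Let $\mathcal S=\mathbb R^{d}$. Suppose each $\mathcal P^i(\cdot|s,a)$ is Gaussian, with covariance between $\sigma_-^2I\succ0$ and $\sigma_+^2I$, and with mean of norm at most $\Gamma\|s\|+m_0$, where $\Gamma\ge1$. If $\Gamma=1$, Assumption 4.2 holds. For any $\Gamma$, there are covers with $\kappa$ polynomial in $1/\epsilon$.

*Proof.* Put $v=m_0+\sigma_+(\sqrt d+\sqrt{2\log(1/\xi)})$, $R_L=\|s_0\|$ and $R_{\ell-1}=\Gamma R_\ell+v$. Let $S_\ell$ be the closed centered ball of radius $R_\ell$, and let $\nu$ be uniform on $S_0$. By Gaussian concentration, a transition from $S_\ell$ lands in $S_{\ell-1}$ with probability at least $1-\xi$. All densities are at most $(2\sigma_-)^{-d}$, and $\nu\ge(2R_0)^{-d}$ on $S_0$. So (4) holds with $\kappa=(R_0/\sigma_-)^d$. Finally, $R_0\le\Gamma^L(\|s_0\|+Lv)$. ∎

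A second, optional parameter measures how strongly the proposals depend on the belief.

**Definition 4.4 (Spread).** The proposals have *spread* $\Lambda\in[1,\infty)$ if the planner can sample a policy $\bar\pi(\cdot|s)$ with $\pi(\cdot|s,b)\le\Lambda\bar\pi(\cdot|s)$ for all $s,b$. If no such policy is available, $\Lambda=\infty$. We write
$$B_\epsilon=\min\{\Lambda,\ \epsilon^{-(K-1)/2}\}.$$

A policy that reads only the physical state has $\Lambda=1$. Squashed Gaussian policies with bounded means and with variances bounded above and away from zero have $\Lambda<\infty$.

### 4.2 Belief Tables

At each sampled state we store an approximation of the whole function $V^*(s,\cdot)$. A Bellman step contracts errors only by $\gamma$, so the storage step must not multiply them by a constant. We achieve this by storing the Legendre transform of a strongly convex perturbation of $V^*(s,\cdot)$.

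**Lemma 4.5 (Belief table).** Let $0<\tau\le\zeta\le1$, and put $m=4+\lceil16q\zeta/\tau\rceil$ and $T=2+\lceil\log_2(6K/\tau)\rceil$. There are a set $\mathcal G$ of at most $(m+1)^{q(T+1)}$ beliefs and a deterministic procedure, both depending only on $K,\zeta,\tau$, with the following properties.

(a) Given any $O:\mathcal G\to\mathbb R$, the procedure queries $O$ at most $(3\sqrt{q/\tau}+2)^q((m+1)T)^q$ times and returns a function $F$ on all beliefs. Evaluating $F$ takes $O_K((mT)^q)$ arithmetic operations and no further queries.

(b) If $|O-V^*(s,\cdot)|\le\zeta$ on $\mathcal G$, then $|F-V^*(s,\cdot)|\le\zeta+3\tau$ at every belief.

The proof is in Appendix A. We extend tables to $\mathbb R_+^K$ by $F(x)=\|x\|_1F(x/\|x\|_1)$ and $F(0)=0$.

### 4.3 Overall Framework

The planner builds tables at accuracies $\eta_\ell=\rho^\ell$, with many coarse tables and few fine ones. Put $\tau_\ell=(1-\gamma)\eta_{\ell-1}/12$ and $\zeta_\ell=\gamma\eta_{\ell-1}+3\tau_\ell$. For $1\le\ell\le L$,
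$$\zeta_\ell+3\tau_\ell=\eta_\ell,\qquad \xi\le\tau_\ell,\qquad \zeta_\ell/\tau_\ell\le\frac{12}{1-\gamma},\qquad \rho\epsilon\le\eta_L\le\epsilon. \tag{5}$$

If $\Lambda\le\epsilon^{-q/2}$, the planner runs in *shared mode* and sets $\Lambda_0=\Lambda$. Otherwise it runs in *direct mode* and sets $\Lambda_0=1$. For a logarithmic factor $\iota$ fixed in (9), let
$$M_\ell=\Big\lceil\frac{\Lambda_0\,\iota}{\min\{1,\theta\tau_\ell^p\}}\Big\rceil,\qquad n_{\ell,k}=\Big\lceil\frac{16\kappa K\iota L^2\eta_{k-1}^2}{\tau_\ell^2}\Big\rceil\quad(1\le k<\ell\le L).$$
At level $\ell$ and a pair $(s,a)$, define the weight vector $w$ by
$$w_i(s',r)=\mathbf 1\{s'\in S_{\ell-1}\}\,\min\Big\{\frac{\mathcal P^i(s'|s,a)}{\nu(s')},\kappa\Big\}\,\phi_i(r|s,a).$$

> **Algorithm 1: Planning with belief tables**
>
> **Search$(z_0)$.** For $k=1,\dots,L-1$ in turn, build *pool $k$* as follows. For each $j\le n_{L,k}$, draw $s_{k,j}\sim\nu$ and store
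> $$Y_{k,j}=\mathrm{Table}(k,s_{k,j})-\mathrm{Table}(k-1,s_{k,j})$$
> if $s_{k,j}\in S_k$, and $Y_{k,j}=0$ otherwise. Finally, return $\mathrm{Backup}(L,s_0,b_0)$ and its maximizing action.
>
> **Table$(\ell,s)$.** If $\ell=0$, return the zero function. Otherwise apply Lemma 4.5 with $(\zeta_\ell,\tau_\ell)$ to $O(b)=\mathrm{Backup}(\ell,s,b)$. Each table uses fresh randomness and caches its own queries.
>
> **Backup$(\ell,s,b)$.** Draw $M_\ell$ actions from $\pi(\cdot|s,b)$. For each such action $a$, draw independent $r_{k,j}\sim\bar{\mathcal R}(\cdot|s,a)$ and compute
> $$\hat Q_\ell(s,b,a)=\langle b,g(s,a)\rangle+\gamma\sum_{k=1}^{\ell-1}\frac1{n_{\ell,k}}\sum_{j=1}^{n_{\ell,k}}Y_{k,j}\big(b\odot w(s_{k,j},r_{k,j})\big). \tag{6}$$
> Return the largest of these values.
>
> In shared mode, draw the actions from $\bar\pi(\cdot|s)$ instead. All backups of one table then reuse the same actions, rewards and weights.

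Below, $\tilde O$ hides constants depending on $K,p,\theta,\gamma$ and a power of $\log(\kappa/(\epsilon\delta))$ depending on $K$.

**Theorem 4.6.** Let $\epsilon,\delta\in(0,\frac12]$. Under Assumption 2.1, given an $\epsilon$-cover with constant $\kappa$, Algorithm 1 returns $\hat V$ and $\hat a$ such that, with probability at least $1-\delta$,
$$|\hat V-V^*(z_0)|\le\epsilon,\qquad Q^*(z_0,\hat a)\ge V^*(z_0)-2\epsilon.$$
On every run it makes $\tilde O(\kappa^2B_\epsilon\,\epsilon^{-p-2})$ calls, and it accesses the ensemble at $\tilde O(\kappa B_\epsilon\,\epsilon^{-\max\{p,2\}})$ distinct state–action pairs. In direct mode, the bound on calls also bounds the number of arithmetic operations.

For a neural ensemble, the number of distinct pairs is the number of forward passes. Our main result restates the guarantee in the form of (1). It makes no assumption on the spread.

**Theorem 4.7 (Main theorem).** Let
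$$\gamma_*=\frac1{p+2+(K-1)/2},\qquad E\ge3,\qquad 0<\delta\le\tfrac1{16}.$$

(a) Under Assumptions 2.1, 2.2 and 4.2, a planner with at most $E$ calls achieves, with probability at least $1-\delta$,
$$|\hat V(z_0)-V^*(z_0)|\le\min\Big\{\epsilon_V,\ C(\log E)^C\Big(\frac{\log(1/\delta)}E\Big)^{\gamma_*}\Big\}. \tag{7}$$
Here $C$ depends only on $K,p,\theta,\gamma,c_0$. The planner need not know $\epsilon_V$.

(b) For every $\epsilon_V\in(0,1]$ and every planner with at most $E$ calls, there is an instance satisfying Assumptions 2.1 and 2.2, and Assumption 4.2 with $\kappa=2(K+3)$, on which
$$|\hat V(z_0)-V^*(z_0)|>c\min\Big\{\epsilon_V,\ \Big(\frac{\log(1/\delta)}E\Big)^{\gamma_*}\Big\}$$
with probability greater than $\delta$. Here $c>0$ depends only on $K,p,\theta,\gamma$.

(c) For instances of a fixed finite spread $\Lambda$, both statements hold with $\gamma_*=1/(p+2)$, whatever the value of $K$. The constant $C$ then also depends on $\Lambda$.

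The upper bounds are proved in Appendix B and the lower bounds in Appendix C.

## 5 Evaluation

Our evaluation is theoretical. We compare Algorithm 1 first with all possible planners and then with the guarantee (1).

### 5.1 Comparison with All Planners

**Theorem 5.1.** Fix $K,p,\theta,\gamma$ and an integer $D\ge1$. There are $c,C,\epsilon_0>0$ such that the following holds whenever
$$\epsilon\le\epsilon_0,\qquad 2(D+K+2)\le\kappa\le\epsilon^{-D},\qquad\Lambda\in[1,\infty],\qquad 0<\delta\le\tfrac1{16}.$$
Consider the instances that satisfy Assumption 2.1, have $\mathcal P^i\le\kappa\nu$ everywhere for a given density $\nu$, have spread at most $\Lambda$, and have a critic with error at most $C\epsilon$. Suppose a planner estimates $V^*(z_0)$ within $\epsilon$ with probability at least $1-\delta$ on each of them. Then, in the worst case,

- it makes at least $c\,\kappa B_\epsilon\,\epsilon^{-p-2}\log(1/\delta)$ calls;
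- it accesses at least $c\,\kappa B_\epsilon\,\epsilon^{-p}$ distinct state–action pairs.

**The price of adaptation.** For polylogarithmic $\kappa$, the optimal number of calls is $\tilde\Theta(B_\epsilon\epsilon^{-p-2})$. A single model has $B_\epsilon=1$, so the price of Bayes adaptation is $B_\epsilon$.

**The need for overlap.** Taking $\kappa=\epsilon^{-D}$ with $D$ arbitrary shows that Assumptions 2.1 and 2.2 alone allow no uniform polynomial rate without a bias term. For $p\ge2$, the optimal number of forward passes is $\tilde\Theta(\kappa B_\epsilon\epsilon^{-p})$ throughout the stated range of $\kappa$.

### 5.2 Comparison with Continuous BAMCP

| | Exponent of $1/E$ | Bias term | Matching lower bound |
|---|---|---|---|
| Chen et al. (2024) | $1/(10d_{\max})$ | $\gamma^{d_{\max}}\epsilon_V$ | none given |
| Theorem 4.7, overlap | $1/(p+2+\frac{K-1}2)$ | none | yes |
| Theorem 4.7, overlap and finite spread | $1/(p+2)$ | none | yes |

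**Confidence.** Chen et al. state (1) with failure probability exponentially small in $E$. Their Hoeffding steps use polynomially shrinking tolerances, which yield the stretched exponential form $\exp(-hE^\beta)$ with $\beta<1$. Choosing $\delta=\exp(-E^\beta)$ in (7) gives that form, with error $\tilde O(E^{-(1-\beta)\gamma_*})$. By part (b), this trade-off is optimal.

**Scope.** Our guarantee is for Algorithm 1 and not for Continuous BAMCP. It uses a cover and calls away from simulated trajectories. The constants can be very large: for Gaussian ensembles, $\kappa$ is at least exponential in the state dimension. Shared mode removes $K$ from the exponent of the number of calls, but not from that of the arithmetic cost. The lower bounds hold for the class of overlapping ensembles, and we do not claim them for its Gaussian subclass.

## 6 Conclusion

For overlapping ensembles, the depth-dependent exponent and the critic bias in (1) can both be removed. The optimal cost has three factors: $\epsilon^{-p}$ to find an action, $\epsilon^{-2}$ to evaluate it, and $\min\{\Lambda,\epsilon^{-(K-1)/2}\}$ to account for the beliefs that the agent can reach.

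## Appendix A: Construction of Belief Tables

For $q=0$ there is one belief, and one query suffices. Assume $q\ge1$. We first adapt the classical nested line search to inexact values.

**Lemma A.1.** Let $f$ be continuous and convex on a compact polytope $P\subset\mathbb R^q$, with $\max f-\min f\le6$. Suppose $f$ can be queried with error at most $\zeta$. With $m,T$ as in Lemma 4.5, a deterministic routine estimates $\min f$ within $\zeta+\tau$ using $((m+1)T)^q$ queries. Whatever the answers, its queries lie in a set of size at most $(m+1)^{q(T+1)}$ that depends only on $P,m,T$.

*Proof.* **One dimension.** Let $f$ be convex on an interval $I$, with oscillation at most $6$ and a minimizer $x^*$. Write $f^*=f(x^*)$, and let the query error be $\zeta'\le2\zeta$. The case $|I|=0$ is trivial.

Start from $I_1=I$. In round $t=1,\dots,T$, query $m+1$ equally spaced points of $I_t$, including its endpoints. Let $u_t$ be the point with the smallest answer, and set
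$$I_{t+1}=I_t\cap[u_t-|I_t|/4,\ u_t+|I_t|/4].$$
Return the smallest answer seen in any round. It is at least $f^*-\zeta'$. We show that some queried point $v$ has $f(v)-f^*\le\tau/q$, so that the output error is at most $\zeta'+\tau/q$.

Suppose first that $x^*\in I_t\setminus I_{t+1}$ for some $t<T$. Then $|x^*-u_t|>|I_t|/4$. Let $v$ be the grid point between $x^*$ and $u_t$ that is nearest to $x^*$, so $|v-x^*|\le|I_t|/m$. By convexity and the choice of $u_t$,
$$f(v)-f^*\le\frac4m\big(f(u_t)-f^*\big)\le\frac4m\big(f(v)-f^*+2\zeta'\big).$$
Hence $f(v)-f^*\le8\zeta'/(m-4)\le\tau/q$.

Otherwise $x^*\in I_T$, and $|I_T|\le2^{1-T}|I|$. Let $y$ be the endpoint of $I$ farther from $x^*$, so $|y-x^*|\ge|I|/2$. Let $v$ be the endpoint of $I_T$ between $x^*$ and $y$. Convexity gives $f(v)-f^*\le6\cdot2^{2-T}\le\tau/q$.

There are at most $(m+1)^{t-1}$ possible intervals $I_t$. So at most $(m+1)^{T+1}$ points can ever be queried.

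**Several dimensions.** Minimize over $x_1$ with this routine. Answer each query by minimizing over $x_2$ in the corresponding slice of $P$, and so on. Each partial minimum of $f$ is convex, has oscillation at most $6$, and attains its minimum by compactness. Each of the $q$ nested searches adds $\tau/q$ to the error, which therefore never exceeds $\zeta+\tau\le2\zeta$. The query counts multiply, as do the numbers of possible query points. ∎

**Proof of Lemma 4.5.** Identify beliefs with $\Sigma=\{b\in\mathbb R_+^q:\sum_ib_i\le1\}$, and let $X=[-1,2]^q$. Put
$$h(b)=V^*(s,b)+\tfrac12\|b\|_2^2,\qquad G(x)=-\min_{b\in\Sigma}\{h(b)-\langle x,b\rangle\}.$$
Since $h$ is $1$-strongly convex, $G$ is convex with a $1$-Lipschitz gradient.

Taking the closure of the set of vectors $\alpha^\varpi(s)$ in (2) shows that $V^*(s,\cdot)$ has a subgradient in $[-1,1]^q$ at every $b\in\Sigma$. So $h$ has a subgradient in $X$, and the Fenchel–Young inequality with its equality case gives
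$$h(b)=-\min_{x\in X}\{G(x)-\langle x,b\rangle\}. \tag{8}$$
On $X\times\Sigma$ we have $h\in[0,\frac32]$ and $G,\langle x,b\rangle\in[-1,2]$. Both minimized functions thus have oscillation at most $6$.

The procedure has three steps, each adding at most $\tau$ to the error.

1. Take a regular grid of $X$ with $\lceil3\sqrt{q/\tau}\rceil$ intervals per axis. At each grid point $x$, apply Lemma A.1 on $\Sigma$ to the values $O(b)+\frac12\|b\|_2^2-\langle x,b\rangle$, and negate the result. This gives $\hat G(x)$ within $\zeta+\tau$ of $G(x)$. Let $\mathcal G$ be the set of possible queries, which is the same for every $x$.

2. Extend $\hat G$ to $X$ by multilinear interpolation. The interpolant at $x$ is $\mathbb E\hat G(Z)$, where $Z$ is a random vertex of the cell of $x$ with $\mathbb EZ=x$. Smoothness gives
$$0\le\mathbb EG(Z)-G(x)\le\tfrac12\mathbb E\|Z-x\|_2^2\le\tau.$$
Hence $|\hat G-G|\le\zeta+2\tau$ on $X$.

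3. To evaluate $F(b)$, apply Lemma A.1 to (8), with $\hat G$ in place of $G$ and with $\zeta+2\tau\le3\zeta$ in place of $\zeta$. Subtract $\frac12\|b\|_2^2$ from the resulting estimate of $h(b)$. The error is at most $\zeta+3\tau$.

Only step 1 queries $O$. The counts in (a) follow from Lemma A.1. ∎

## Appendix B: Proof of the Upper Bounds

### B.1 Preamble and Definitions

Let $\mathcal G_\ell$ be the set of Lemma 4.5 at level $\ell$. Let $\iota$ be the least positive integer such that
$$\Big(1+2\sum_{k<L}n_{L,k}\Big)\cdot\max_{\ell\le L}|\mathcal G_\ell|\cdot(1+2LM_L)\,e^{-\iota}\le\delta. \tag{9}$$
By (5), the parameter $m$ of Lemma 4.5 is bounded by a constant, so $|\mathcal G_\ell|\le\epsilon^{-O(1)}$. Also $\Lambda_0\le\epsilon^{-q/2}$. The factor before $e^{-\iota}$ is therefore at most $\iota^2(\kappa/\epsilon)^{O(1)}$, and $\iota=O(\log(\kappa/(\epsilon\delta)))$.

Give each table an independent seed that fixes in advance the actions and rewards of its backup at every $b\in\mathcal G_\ell$, whether or not $b$ is queried. The root backup has its own seed. A level-$\ell$ table reads only pools $1,\dots,\ell-1$, and its state and seed are independent of those pools.

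We analyze an *ideal run* with the same randomness. In it, each level-$\ell$ table at a state $s$ is projected pointwise onto $[V^*(s,b)-\eta_\ell,\,V^*(s,b)+\eta_\ell]$ before being stored. Every stored ideal table satisfies
$$|F(x)-V^*(s,x)|\le\eta_\ell\|x\|_1\qquad(x\in\mathbb R_+^K). \tag{10}$$
At level $0$ the projection changes nothing, because $\eta_0=1$. We show that with probability at least $1-\delta$ it changes nothing at any level.

### B.2 From Tables to Action Values

**Lemma B.1.** Fix $1\le\ell\le L$, $s\in S_\ell$, a belief $b$ and an action $a$. In the ideal run, with probability at least $1-2Le^{-\iota}$ over the pools and the rewards,
$$|\hat Q_\ell(s,b,a)-Q^*(s,b,a)|\le\gamma\eta_{\ell-1}+2\tau_\ell.$$

*Proof.* Write $\mathbb E'$ for expectation over independent $s'\sim\nu$ and $r\sim\bar{\mathcal R}(\cdot|s,a)$, and put $x=b\odot w(s',r)$. Then
$$\|x\|_1\le\kappa K,\qquad\mathbb E'\|x\|_1\le1,\qquad x=0\text{ unless }s'\in S_{\ell-1}.$$

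For $0\le k<\ell$ and $s'\in S_k$, let $\bar F_k(s',\cdot)$ be the mean of an ideal level-$k$ table at $s'$ over its seed, with pools $1,\dots,k-1$ held fixed. This mean is the same whether the table is stored in pool $k$ or in pool $k+1$. Since $S_{\ell-1}\subseteq S_k$, we may define $I_k=\mathbb E'\bar F_k(s',x)$, with integrand zero outside $S_{\ell-1}$. Note that $I_0=0$.

**(a) Sampling error.** Fix $1\le k<\ell$ and condition on pools $1,\dots,k-1$. The summands of block $k$ in (6) are then independent and identically distributed, with mean $I_k-I_{k-1}$. Put $v=2\eta_{k-1}$. By (10), each summand is at most $v\|x\|_1$ in absolute value. So it is bounded by $v\kappa K$ and has second moment at most $v^2\kappa K$.

Let $t=\tau_\ell/L\le v$. By Bernstein's inequality, the block average deviates from its mean by more than $t$ with probability at most
$$2\exp\Big(-\frac{n_{\ell,k}t^2}{2v^2\kappa K+\frac43v\kappa Kt}\Big)\le2\exp\Big(-\frac{n_{\ell,k}t^2}{4v^2\kappa K}\Big)\le2e^{-\iota}.$$
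The same bound holds unconditionally. Take a union bound over $k$ and telescope the means. With probability at least $1-2Le^{-\iota}$, the double sum in (6) is within $\tau_\ell$ of $I_{\ell-1}$.

**(b) Inherited error.** By (10),
$$|I_{\ell-1}-\mathbb E'V^*(s',x)|\le\eta_{\ell-1}\mathbb E'\|x\|_1\le\eta_{\ell-1}.$$

**(c) Truncation error.** By homogeneity, $\mathbb E'V^*(s',x)$ is the integral in (3) with each $\mathcal P^i$ replaced by $\mathbf 1_{S_{\ell-1}}\min\{\mathcal P^i,\kappa\nu\}$. By (4), this removes mass at most $\xi$ from each member. Since $V^*(s',\cdot)$ is $1$-Lipschitz for $\|\cdot\|_1$, the integral changes by at most $\xi\le\tau_\ell$.

Adding the three errors and multiplying by $\gamma$ proves the lemma. ∎

### B.3 From Action Values to Tables

Consider a table of level $\ell\ge1$. Condition on its state $s\in S_\ell$, and fix $b\in\mathcal G_\ell$. In either mode, each sampled action is $\tau_\ell$-optimal at $(s,b)$ with probability at least $\min\{1,\theta\tau_\ell^p\}/\Lambda_0$. So at least one of the $M_\ell$ actions is $\tau_\ell$-optimal, except with probability $e^{-\iota}$.

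The actions are independent of the pools that the table reads, so Lemma B.1 applies to each of them. Except with probability $(1+2LM_\ell)e^{-\iota}$,
$$|\mathrm{Backup}(\ell,s,b)-V^*(s,b)|\le\gamma\eta_{\ell-1}+3\tau_\ell=\zeta_\ell. \tag{11}$$
The same argument applies to the root backup.

Take a union bound over all tables, all $b\in\mathcal G_\ell$ and the root. This needs no independence between beliefs, so it covers shared mode. By (9), all these events hold together with probability at least $1-\delta$.

On that event, Lemma 4.5 and (5) show that every level-$\ell$ table has error at most $\zeta_\ell+3\tau_\ell=\eta_\ell$ before projection. No projection is active, and by induction on the pools the real and ideal runs coincide. At the root, (11) gives $|\hat V-V^*(z_0)|\le\epsilon$. Lemma B.1 then gives $Q^*(z_0,\hat a)\ge\hat V-\epsilon\ge V^*(z_0)-2\epsilon$.

### B.4 Counting Calls

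For $1\le\ell<L$, there are at most $2n_{L,\ell}=\tilde O(\kappa\eta_\ell^2\epsilon^{-2})$ tables of level $\ell$.

In direct mode, such a table makes $\tilde O(\eta_\ell^{-q/2})$ backups, each with $\tilde O(\eta_\ell^{-p})$ actions. In shared mode, it draws $\tilde O(\Lambda\eta_\ell^{-p})$ actions in total. Since $\eta_\ell\ge\rho\epsilon$, it uses $\tilde O(B_\epsilon\eta_\ell^{-p})$ actions in either mode.

Each action costs $O(1+\sum_kn_{\ell,k})=\tilde O(\kappa\eta_\ell^{-2})$ calls. Level $\ell$ therefore accounts for
$$\tilde O\big(\kappa B_\epsilon\epsilon^{-2}\eta_\ell^{2-p}\big)\text{ state–action pairs}\qquad\text{and}\qquad\tilde O\big(\kappa^2B_\epsilon\epsilon^{-2}\eta_\ell^{-p}\big)\text{ calls}.$$
The root backup obeys the same bounds with $\ell=L$. Summing over the $L=O(\log(1/\epsilon))$ levels gives the stated counts. In direct mode, each summand of (6) also takes $\tilde O(1)$ arithmetic operations, by Lemma 4.5(a). This proves Theorem 4.6. ∎

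### B.5 Conclusion of the Proof

We prove Theorem 4.7(a) and the upper bound in (c). Let $2\epsilon$ be the second term of the minimum in (7). If $\epsilon>\frac12$, return the critic $V(z_0)$.

Otherwise, run Algorithm 1 independently $\lceil8\log(1/\delta)\rceil$ times, with accuracy $\epsilon$ and failure probability $\frac14$. By Hoeffding's inequality, the median $\tilde V$ is within $\epsilon$ of $V^*(z_0)$ with probability at least $1-\delta$. Return the projection of $V(z_0)$ onto $[\tilde V-\epsilon,\tilde V+\epsilon]$. When this interval contains $V^*(z_0)$, the error is at most $\min\{\epsilon_V,2\epsilon\}$.

Use $B_\epsilon\le\epsilon^{-q/2}$ for part (a) and $B_\epsilon\le\Lambda$ for part (c). By Assumption 4.2, the number of calls is at most
$$C_1\,\epsilon^{-1/\gamma_*}\log^{C_1}(e/\epsilon)\log(1/\delta)$$
for a constant $C_1$. For $C\ge2$ we have $\epsilon\ge1/E$, so this is at most $E$ once $C$ is large enough. ∎

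## Appendix C: Proof of the Lower Bounds

We hide one slightly better action among many, as in the tree construction of Kearns et al. (2002). The additional ingredient is that the agent can steer its belief to many different places at no net cost, while the physical state keeps no record of the steering.

### C.1 The Instances

We may assume $\Lambda\ge5^q$. Otherwise we use the construction for one member and repeat that member $K$ times, which loses only the constant factor $5^q$. Set
$$H=D+K,\qquad\beta=\frac{(1-\gamma)\gamma^H}{16K},\qquad\mu_0=\frac{3\epsilon}\beta,\qquad\mu=4^{q+1}\mu_0,\qquad C_K=(97K)^q+1,$$
$$n=\Big\lfloor\min\Big\{\mu^{-1/2},\frac{\Lambda^{1/q}}5\Big\}\Big\rfloor,\qquad A=\Big\lfloor\frac1{\theta C_K(8\mu)^p}\Big\rfloor,\qquad N=\Big\lfloor\frac\kappa{2(D+K+2)}\Big\rfloor,$$
with $n=1$ if $q=0$. Since $p>1$, for small $\epsilon_0$ we have $\mu\le\frac12$ and $A\ge\max\{n,1/\epsilon\}$. Consequently $1\le N\le A^D$.

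We describe rewards through *scores* $\chi\in[-8K,8K]$. A score $\chi$ at time $t\le H$ is paid as the reward
$$(1-\gamma)\Big(\frac12+\frac{\gamma^{H-t}\chi}{16K}\Big).$$
After time $H$ the process stays in a sink with reward $(1-\gamma)/2$. The penalty is zero. The value at time $t$ is thus $\frac12+\beta\gamma^{-t}U$, where $U$ is the optimal expected sum of the remaining scores, and $\beta\gamma^{-t}\le1$.

The root belief is uniform, and an episode has four phases.

1. **Routing.** The agent descends a deterministic tree with $N$ leaves, all at depth $D$, and at most $A$ children per node. Scores are zero. Each leaf is the first state of its own chain of $q$ experiment states followed by one betting state.

2. **Experiments.** At experiment $i\le q$, the agent picks $x\in\{1/n,2/n,\dots,1\}$. A sign $y\in\{\pm1\}$ is drawn with probability $1/(1+e^{-xy})$ under member $i$, and $1/(1+e^{xy})$ under every other member. The score is $-\frac x2(y+\tanh\frac x2)$, so the reward reveals exactly $y$. The next state does not depend on $x$ or $y$.

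3. **Bet.** The agent picks $c\in(\frac1n\mathbb Z\cap[-2,2])^q$ and a tag $j\in[A]$. The score is $c_i+1$ under member $i\le q$, and $-\sum_ie^{c_i}$ under member $K$. Call $c$ *marked* if $c\in(0,1]^q$. Let $\mathcal M$ be the set of triples (leaf, marked $c$, tag), so that $|\mathcal M|=Nn^qA$.

4. **Payout.** The next state lies in a cell $(k,y)\in[J]\times\{\pm1\}$, where the score is $y$. After an unmarked bet, the cell is uniform. After the bet $m\in\mathcal M$, it is $(k,\sigma_{m,k})$ with $k$ uniform.

Only the sign array $\sigma$ is unknown to the planner. Put $\bar\sigma_m=\frac1J\sum_k\sigma_{m,k}$, and call $\sigma$ *admissible* if $|\bar\sigma_m|\le2\mu$ for all $m$. In the *base instance*, every bet leads to a uniform cell.

For admissible $\sigma$, the expected total score of any policy from any information state differs from its base value by at most $2\mu$. We take the base value function as the critic. Its error is at most $2\mu=C\epsilon$.

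To make the spaces continuous, represent every state outside the payout phase by a unit interval, entered uniformly. Represent the payout phase by one unit interval split into $2J$ equal cells. Encode the actions at each state by equal subintervals of $[0,1]$. There are at most $(D+K+2)N$ unit intervals, and all transition densities are at most $2$. Hence $\mathcal P^i\le\kappa\nu$ for the uniform density $\nu$.

### C.2 Steering the Belief Is Free

The expected score of a bet $c$ at belief $b$ is
$$\Psi(b,c)=\sum_{i\le q}\big(b_i(c_i+1)-b_Ke^{c_i}\big).$$

Consider any policy started at the root, and let $I$ be the hidden member. Experiment $i$ adds $x_iy_i$ to $\log(b_i/b_K)$ and leaves the other such ratios unchanged. At the betting state we therefore have $\log(b_i/b_K)=x_iy_i$.

The concave function $\Psi(b,\cdot)$ is maximized at the available bet $c_i=x_iy_i$, where it equals $\sum_ib_ix_iy_i$. The expectation of this maximum is
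$$\sum_i\mathbb E\big[\mathbf 1\{I=i\}\,x_iy_i\big]=\sum_i\mathbb E\big[\mathbf 1\{I=i\}\,x_i\tanh\tfrac{x_i}2\big].$$
Given $x_i$, experiment $i$ has mean score $-x_i\tanh\frac{x_i}2$ under member $i$ and mean score zero under the others. The two contributions cancel.

So in the base instance $U(z_0)=0$, and **every** choice of route and experiments attains this value when it is followed by the bet $c_i=x_iy_i$.

Fix $m\in\mathcal M$ with marked vector $c$. Route to its leaf, choose $x_i=c_i$, and bet $(x_iy_i)_i$ with its tag. Under each member, all signs are positive with probability at least $(1+e)^{-q}\ge4^{-q}$, and the bet is then $m$. Otherwise the bet is unmarked. It follows that
$$U(z_0)\ge4^{-q}\bar\sigma_m\ \text{ if }\bar\sigma_m\ge0,\qquad\text{and always}\qquad U(z_0)\le\max_{m'}|\bar\sigma_{m'}|. \tag{12}$$

### C.3 A Regular Proposal Policy

Call an action *plausible* at $z$ if its optimality gap in the base instance, measured in scores, is at most $4\mu$. For admissible $\sigma$, every optimal action is plausible, and every plausible action has gap at most $8\mu$. Gaps in value are no larger than gaps in score.

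**Lemma C.1.** At a betting state and any belief $b$, at most $(97K)^q$ marked vectors $c$ are plausible.

*Proof.* There are $n^q$ marked vectors, so we may assume $q\ge1$ and $n\ge16q$. Let $c$ be marked and plausible, and put $t_i=\partial_{c_i}\Psi(b,c)=b_i-b_Ke^{c_i}$.

Changing $c_i$ by $\pm1/n$ gives an available bet, and $|\partial_{c_i}^2\Psi|\le e^2<8$. Taylor's formula and plausibility give $|t_i|/n-4/n^2\le4\mu\le4/n^2$. Hence $|t_i|\le8/n$.

Summing over $i$ gives $1-b_K\le3qb_K+\frac12$, so $b_K\ge1/(6K)$. Two marked plausible vectors therefore satisfy
$$|c_i-c_i'|\le|e^{c_i}-e^{c_i'}|\le\frac{16}{nb_K}\le\frac{96K}n.$$
Each coordinate thus takes at most $97K$ values. ∎

At routing and experiment states, let $\pi(\cdot|z)$ be uniform on the plausible actions. At a betting state, let it be uniform on the pairs $(c,j)$, where $j$ is any tag and $c$ ranges over

- the plausible marked vectors, and
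- one best unmarked vector, if that vector is plausible.

Payout states and the sink have a single action. This policy does not depend on $\sigma$.

For admissible $\sigma$, the support of $\pi(\cdot|z)$ has at most $C_KA$ actions and contains an optimal one. For the latter claim, note that an optimal unmarked bet can be replaced by the chosen best unmarked bet.

If $\Delta\ge8\mu$, every proposed action is $\Delta$-optimal. If $\Delta<8\mu$, an optimal action is proposed with probability at least $1/(C_KA)\ge\theta\Delta^p$. So Assumption 2.1 holds at every information state.

Let $\bar\pi$ be uniform on the available actions. At routing states all actions are plausible, so $\pi=\bar\pi$. Elsewhere $\pi\le(4n+1)^q\bar\pi\le\Lambda\bar\pi$. The spread is therefore at most $\Lambda$.

### C.4 Conclusion of the Proof

Under $\mathbb P_0$, let all signs in $\sigma$ be independent and fair. Under $\mathbb P_m$, let the signs of row $m$ have mean $\mu$ instead. Call an array *typical* if every row average is within $\mu_0$ of its mean. Choose $J$ so large that, under each of these laws, the array is typical with probability at least $1-\delta$. Typical arrays are admissible.

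By (12), a typical array has $U(z_0)\le\mu_0$ under $\mathbb P_0$, and $U(z_0)\ge4^{-q}\mu/2=2\mu_0$ under $\mathbb P_m$. The root values are separated by $\beta\mu_0=3\epsilon$. Thresholding the planner's output therefore tests $\mathbb P_0$ against each $\mathbb P_m$, with both error probabilities at most $2\delta$. On inadmissible arrays, we stop the planner before it exceeds its budget.

The only calls that depend on $\sigma$ are samples and likelihoods of the next state at a bet $m\in\mathcal M$. Each can be answered by reading a single sign in row $m$.

**Calls.** Suppose the planner makes at most $E$ calls. Some row $m$ is read at most $E/|\mathcal M|$ times in $\mathbb P_0$-expectation. Each newly read sign of that row contributes $\frac12\log\frac1{1-\mu^2}\le\mu^2$ to the relative entropy, and other reads contribute nothing. By the chain rule, the laws of the transcript satisfy
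$$\mathrm{KL}(\mathbb P_0\|\mathbb P_m)\le\mu^2E/|\mathcal M|.$$
The Bretagnolle–Huber inequality (Lattimore & Szepesvári, 2020, Theorem 14.2) states that the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Since $\delta\le\frac1{16}$,
$$E\ge|\mathcal M|\,\mu^{-2}\log\frac1{8\delta}\ge\tfrac14|\mathcal M|\,\mu^{-2}\log\frac1\delta.$$

**Distinct pairs.** Suppose the planner accesses at most $E'$ state–action pairs. Some row $m$ is read with $\mathbb P_0$-probability at most $E'/|\mathcal M|$. The transcripts under $\mathbb P_0$ and $\mathbb P_m$ can be coupled to agree until that row is read. Hence $1-E'/|\mathcal M|\le4\delta$, and $E'\ge\frac34|\mathcal M|$.

Finally, $N$, $n^q$ and $A$ are at least constant multiples of $\kappa$, $B_\epsilon$ and $\epsilon^{-p}$, and $\mu$ is a constant multiple of $\epsilon$. This proves Theorem 5.1.

For Theorem 4.7(b), take $D=1$, $\kappa=2(K+3)$, $\Lambda=\infty$ and
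$$\epsilon=c'\min\big\{\epsilon_V,\ (\log(1/\delta)/E)^{\gamma_*}\big\}.$$
For a small enough constant $c'$, Theorem 5.1 applies, the critic error $C\epsilon$ is at most $\epsilon_V$, and the required number of calls exceeds $E$. Taking $\Lambda=1$ instead gives the lower bound in Theorem 4.7(c). ∎
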